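# Optimal Accuracy for Consensus Clustering with Many Equal-Sized Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ objects form $K$ clusters of size $m$, and that we observe $N$ noisy clusterings of them. Each input keeps each true label with probability $\theta$, draws the other labels at random, and renames its clusters arbitrarily. We study the largest fraction of objects that any consensus method can recover as $K,m,N\to\infty$.

If $\theta=K^{-o(1)}$, we give an explicit formula for this fraction, with no restriction on the relative sizes of $K,m,N$. The formula is positive exactly when $mN\theta^2>1$, and consistency is possible exactly when $N\theta\to\infty$ and $mN\theta^2\to\infty$. If also $\log(m+N)=o(\sqrt{\log K})$, a polynomial-time algorithm based on short cycles attains the formula without knowing $\theta$.

For weaker inputs we treat the critical windows in which $m\asymp N$. If $\theta=K^{-t+o(1)}$ with $0<t<1$, and $m\theta,N\theta$ have positive finite limits, the optimal fraction is a tail probability of a balanced load distribution, for all but countably many $t$. If $\theta\le K^{-1+o(1)}$, it jumps from zero to one at an explicit capacity threshold.

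## 1 Introduction

Consensus clustering combines several partitions of the same objects into one. Each partition is a label vector in $[K]^n$, where $[K]=\{1,\dots,K\}$. Because cluster names carry no meaning, the inputs cannot be combined by a direct vote. For the same reason, the error of an estimate is measured by

$$\operatorname{Mis}(\widehat z,z)=\min_\pi\frac1n\sum_{i=1}^n1\{\widehat z_i\ne\pi(z_i)\},$$

with the minimum taken over permutations of $[K]$.

Zhou, Dudeja and Amini [23] analyzed this problem under a *random perturbation model* (RPM), in which each label is rerandomized with probability $p=1-\theta$. They showed that clustering the average association matrix, followed by a local refinement, can match the error exponent of an oracle that knows the cluster names.

They single out $p\to1$ with $K$ large as the most interesting case. There, however, even their consistency bound requires both $N$ and the cluster size to be much larger than $K/\theta^4$. This leaves open when a consensus of weak clusterings is possible at all, how accurate it can be, and what the unknown names cost.

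**Our contributions** We work under the RPM with clusters of equal size $m$, and let $K,m,N\to\infty$.

1. When $K\theta\to\infty$ and $N$ is at most of the critical order in (2), we reduce the minimax accuracy to a property of one random bipartite graph. The recoverable objects are essentially those in a dense part of the graph of uncorrupted labels (Section 2.2).
2. When $\theta=K^{-o(1)}$, we obtain the minimax accuracy explicitly, for all growth rates of $m$ and $N$. This gives necessary and sufficient conditions for weak recovery and for consistency (Section 3.1).
3. For smaller $\theta$, we find the limiting accuracy in the critical windows with $m\asymp N$, apart from boundary cases (Sections 3.2 and 3.3).
4. When $\theta=K^{-o(1)}$ and $\log(m+N)=o(\sqrt{\log K})$, we attain the minimax accuracy with a single-stage algorithm. Local refinement can fail in this regime even when it is started at the truth (Section 3.4).

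**Related work** The convergence of consensus partitions was studied in [21] and [15]. Optimal exponents for aggregating labels with a common meaning are given in [12]. For the RPM, the strongest guarantees we know are those of [23]. Block models with many communities are studied in [8; 6], mainly with regard to computational thresholds.

Our arguments are closer to work on graph matching and planted subgraphs, which we discuss in Section 2.3.

## 2 The Graph of Clean Votes

### 2.1 The model

Let $n=mK$, and let $z\in[K]^n$ take each value $m$ times. Let $\pi_1,\dots,\pi_N$ be unknown permutations of $[K]$. We call the label $Y_{ij}$ that input $j$ gives to object $i$ a *vote*.

**Definition 1** (RPM [23]). Independently over $(i,j)$, the vote is *clean* with probability $\theta$, in which case $Y_{ij}=\pi_j(z_i)$. Otherwise $Y_{ij}$ is uniform on $[K]$.

The minimax accuracy is

$$\operatorname{Acc}^*=\sup_{\widehat z}\ \inf_{z,\pi_1,\dots,\pi_N}\mathbb E\big[1-\operatorname{Mis}(\widehat z(Y),z)\big].$$

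Estimators may be randomized and may know $\theta$. An estimator can first shuffle the objects and the names in each input. Hence $\operatorname{Acc}^*$ equals the Bayes accuracy when $z,\pi_1,\dots,\pi_N$ are independent and uniform, and "posterior" always refers to this prior.

All limits are taken as $K,m,N\to\infty$. We write

$$a=m\theta,\qquad b=N\theta,\qquad c=b\min(1,a),\qquad w=\frac{\log(K\theta)}{\log K}.$$

A *block* is a pair $(j,l)\in[N]\times[K]$, that is, cluster $l$ of input $j$. The *vote graph* $G(Y)$ joins each object $i$ to the blocks $(j,Y_{ij})$.

The clean votes form a hidden subgraph $B\subseteq G(Y)$. It is a disjoint union of independent graphs $B_1,\dots,B_K$, one for each true cluster. Each is distributed as $\mathbb B$, the random bipartite graph with $m$ objects, $N$ blocks and edge probability $\theta$.

### 2.2 The recoverable objects

We identify graphs with their edge sets, and say that a graph *covers* the endpoints of its edges. Let $r(F)$ be the number of edges in a spanning forest of $F$. For $0<u\le1$, put

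$$g_u(F)=u|F|-r(F).\tag{1}$$

The function $g_w$ compares evidence with description length, in units of $\log K$. Each clean vote supplies $w$ units of evidence, and each independent constraint that two vertices share a cluster costs one unit.

Since $r$ is submodular, the maximizers of $g_u$ among the subgraphs of a graph $\Gamma$ are closed under intersection. We call the smallest one the *dense part* $D_u(\Gamma)$. For example, $D_1(\Gamma)$ is the union of the cycles of $\Gamma$. Define

$$\kappa(u)=\mathbb P\big(D_u(\mathbb B)\text{ covers a given object}\big).$$

**Theorem 1.** *Assume that*

$$K\theta\to\infty,\qquad cw=O(1).\tag{2}$$

*Then, for every fixed $\delta\in(0,1)$,*

$$\kappa\big((1-\delta)w\big)-o(1)\ \le\ \operatorname{Acc}^*\ \le\ \kappa\big(\min\{1,(1+\delta)w\}\big)+o(1).$$

*A single draw from the posterior attains the lower bound.*

The permutations and the corrupted votes do not appear in these bounds, and $K$ enters only through $w$.

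### 2.3 Literature comparison

Ding and Du [10] linked graph matching to densest subgraphs. Du [11] then expressed the optimal matched fraction through balanced loads, and Theorem 3 below has the same form as that result. Lee et al. [16] describe planted subgraph recovery by a density decomposition. Their sharp theorem requires superlogarithmic average degree, whereas our clean graph may have bounded degree. Wang and Hu [22] characterize multi-view matching by shared information, mainly for a fixed number of views.

In our problem, a partition and a growing number of permutations are unknown together. Recovering edges is also not enough, because the recovered edges must join each cluster into one piece.

The optimization (1) is classical. It underlies graph strength [9], info-clustering [7] and the Potts model with many states [3]. We bound the posterior using the planting trick [1], in the manner of [18; 16]. Our connectivity argument uses cut counting and sprinkling, in the spirit of results on the robustness of giant components [17].

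## 3 Optimal Accuracy

### 3.1 Subpolynomially weak inputs

Let $x=x(a,b)$ be the largest solution of

$$x=b\Big(1-\exp\big(-a(1-e^{-x})\big)\Big),\qquad\text{and put}\qquad\Psi(a,b)=1-(1+x)e^{-x}.\tag{3}$$

**Theorem 2.** *If $\theta=K^{-o(1)}$, then*

$$\operatorname{Acc}^*=\Psi(m\theta,N\theta)+o(1).$$

*In particular:*

*(a) $\operatorname{Acc}^*\to1$ if and only if $N\theta\to\infty$ and $mN\theta^2\to\infty$.*

*(b) $\liminf\operatorname{Acc}^*>0$ if and only if $\liminf N\theta>0$ and $\liminf mN\theta^2>1$.*

Neither condition in (a) involves $K$, in contrast with the requirement $m,N\gg K/\theta^4$ of [23].

The theorem also measures the cost of label switching. For bounded $b$, an oracle that knows the permutations and takes a plurality vote succeeds essentially when an object has two clean votes. Its accuracy is $1-(1+b)e^{-b}+o(1)$. Unknown names therefore replace $b$ by $x$, the mean number of clean votes that reach the giant component of $\mathbb B$.

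For example, at $a=b=2$ the oracle recovers about 59% of the objects and the best unsupervised method recovers about 47%. This is so even though two given objects are clean in a common input with probability tending to zero.

### 3.2 Polynomially weak inputs

Split one unit of mass from each edge of $\mathbb B$ between its endpoints, so as to minimize the sum of the squared vertex totals. These totals are the *balanced loads* [13; 2].

**Theorem 3.** *Let $w\to w_0\in(0,1)$, and let $a,b$ converge to positive finite limits. Then the load of a given object converges in law to a variable $\Lambda$, whose law depends only on the limits of $a$ and $b$. Moreover,*

$$\mathbb P(\Lambda>1/w_0)\le\liminf\operatorname{Acc}^*\le\limsup\operatorname{Acc}^*\le\mathbb P(\Lambda\ge1/w_0).$$

The two bounds agree for all but countably many $w_0$.

### 3.3 Inputs close to chance

With $q=(1-\theta)/K$, the capacity of one vote is

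$$C=(\theta+q)\log\big(K(\theta+q)\big)+(K-1)q\log(Kq).$$

**Theorem 4.** *Let $\theta\le K^{-1+o(1)}$. Suppose that $mC/\log K\to\alpha$ and $NC/\log K\to\beta$, with $\alpha,\beta\in(0,\infty)$. Then*

$$\operatorname{Acc}^*\to\begin{cases}1,&1/\alpha+1/\beta<1,\\0,&1/\alpha+1/\beta>1.\end{cases}$$

To first order, the threshold is $nNC=n\log K+N\log K!$. In this window, no positive fraction of the partition can be recovered until the votes can describe both the partition and all the permutations.

### 3.4 A single-stage algorithm

> **Algorithm 1** Short-cycle consensus.
>
> 1. Form the vote graph and set $\ell_0=\lfloor\log K/(2\log(2m+2N))\rfloor$.
> 2. Keep the edges that lie on a cycle of length at most $\ell_0$.
> 3. Among the components formed by these edges, give distinct labels to the $K$ with the most objects, or to all of them if there are fewer.
> 4. Label the remaining objects arbitrarily.

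The algorithm needs neither $\theta$ nor an initial partition. With one breadth-first search per edge, it runs in time $O(n^2N^2)$.

**Theorem 5.** *If $\theta=K^{-o(1)}$ and $\log(m+N)=o(\sqrt{\log K})$, then Algorithm 1 has expected accuracy at least $\operatorname{Acc}^*-o(1)$, uniformly in $z,\pi_1,\dots,\pi_N$.*

The local refinement of [23] instead moves each object to the cluster with which it has the highest average association.

**Proposition 1.** *Let $\theta\ge K^{-1/2}$, and let $a,b$ converge to positive finite limits. Local refinement started at the true partition returns the true label of a given object with probability $o(1)$.*

Under the assumptions of Theorem 5, large limits of $a$ and $b$ make the accuracy of Algorithm 1 close to one, while Proposition 1 still applies.

## 4 Conclusion and Discussion

In the regimes studied here, the optimal accuracy of a consensus is given by percolation, by balanced loads, or by a capacity threshold, depending on how weak the inputs are. Two questions remain.

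**Efficient algorithms.** Outside the range of Theorem 5, our estimator is a posterior draw, which we do not know how to compute efficiently. We have not proved a computational lower bound.

**Other regimes.** We have assumed equal cluster sizes and a common noise level. In addition, when $m\theta\to0$ and $w$ stays in a compact subinterval of $(0,1/2)$, recovery requires more inputs than (2) allows. We do not locate that threshold.

# Supplementary Material

We pass freely to subsequences along which the parameters converge in $[0,\infty]$. "With high probability" means with probability tending to one, and $X=\Omega_P(s)$ means $s/X=O_P(1)$.

An *agreement set* of two labelings is a set of objects on which they induce the same partition. The largest agreement set has size $n(1-\operatorname{Mis})$.

## A Failure of Local Refinement

*Proof of Proposition 1.* Fix an object $i$, and let

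$$T_k=\sum_j\#\{i'\ne i:z_{i'}=k,\ Y_{i'j}=Y_{ij}\}.$$

The refinement maximizes $T_k/n_k$, where $n_k\in\{m-1,m\}$. For the true cluster,

$$\mathbb ET_{z_i}\le mN(\theta^2+1/K)\le2ab=O(1).$$

Now fix $d$. Each input, independently and with probability bounded away from zero, puts $i$ in a block that holds at least $d$ clean votes from another cluster. Since $N\to\infty$, we get $\max_{k\ne z_i}T_k\to\infty$ in probability. ∎

## B Properties of Dense Parts

For a subgraph $J$ of a graph $\Gamma$, define the *deficit*

$$\operatorname{def}_u(J)=g_u(D_u(\Gamma))-g_u(J).$$

Dense parts and deficits decompose over disjoint unions. We write $V(F)$ for the set of vertices covered by $F$.

**Lemma 1.** *Let $\Gamma$ be a graph between objects and blocks, let $J\subseteq\Gamma$, and let $F=D_u(\Gamma)$. In (c) and (d), let $u<v\le1$.*

*(a) Every vertex covered by $F$ has degree greater than $1/u$ in $F$.*

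*(b) $D_u(J)\subseteq F$.*

*(c) The number of objects covered by $F$ but not by $J$ is at most*

$$r(F)-r(F\cap J)\le u|F\setminus J|\le\frac{u}{v-u}\operatorname{def}_v(J).$$

*(d) The number of objects covered by $F$ but not by $D_v(J)$ is at most $\frac{uv}{v-u}|D_v(\Gamma)\setminus J|$.*

*Proof.* (a) Deleting the $d$ edges at a vertex lowers the rank by at least one. By minimality of $F$, it strictly lowers $g_u$. Thus $ud>1$.

(b) Put $F'=D_u(J)$. Supermodularity gives

$$g_u(F'\cap F)\ge g_u(F')+g_u(F)-g_u(F'\cup F)\ge g_u(F').$$

Minimality of $F'$ then gives $F'\subseteq F$.

(c) Restoring one edge of $F$ at each uncovered object raises the rank of $F\cap J$ by one each time. The first displayed inequality is $g_u(F)\ge g_u(F\cap J)$. For the second,

$$\operatorname{def}_v(J)\ge g_v(J\cup F)-g_v(J)\ge g_v(F)-g_v(F\cap J)\ge(v-u)|F\setminus J|.$$

(d) Comparing $D_v(J)$ with $D_v(\Gamma)\cap J$ gives $\operatorname{def}_v(D_v(J))\le v|D_v(\Gamma)\setminus J|$. Now apply (c) to $D_v(J)$. ∎

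The expected number of edges of $\mathbb B$ at blocks of degree at least two is at most $mN\theta\min(1,a)=mc$. By Lemma 1(a),

$$\mathbb E|D_u(\mathbb B)|\le mc\qquad(0<u\le1).\tag{4}$$

**Lemma 2.** *Assume (2).*

*(a) We have $1+c=o(\log(1/\theta))$.*

*(b) If $u\le\min(1,2w)$ and $\Gamma$ is any random subgraph of $\mathbb B$, then the edges of $D_u(\Gamma)$ form $o_P(m)$ components.*

*Proof.* (a) If $w\ge1/2$, then $N\theta^2\le c=O(1)$, so $\theta\to0$. If $w<1/2$, then $\log(1/\theta)\ge\frac12\log K$, while $c=O(\log K/\log(K\theta))=o(\log K)$.

(b) If $w\to0$, each component has more than $1/u\to\infty$ objects, by Lemma 1(a). Otherwise $c$ is bounded. If $a\to\infty$, there are only $N=mb/a=o(m)$ blocks, and each component contains one.

If $a$ is bounded, then so is $ab$. Each component has minimum degree at least two, so it contains a cycle. The expected number of cycles with $\ell$ objects is at most $(ab)^\ell$. For each fixed $\ell$, there are therefore at most $m/\ell+O_P(1)$ components. ∎

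## C Proofs

### C.1 Proof sketch for Theorem 1

We compare the truth with an independent draw from the posterior. The key lemma shows that their common clean edges nearly maximize $g_w$. This remains true after we charge one unit for every further agreement between the two partitions. Agreement outside the dense part is therefore negligible, which gives the upper bound.

A near-maximizer must also contain most of the dense part. A second lemma shows that it joins this part into a single component within each cluster, which gives the lower bound.

### C.2 The key lemma

Let $R$ be the set of clean pairs $(i,j)$. Obtain $H$ from $B$ by deleting the edges at blocks of degree one. Put $g^*=g_w(D_w(B))$. By Lemma 1(a), $D_w(B)=D_w(H)$.

Primes denote a second copy of $(z,\pi,R)$, drawn from the posterior independently given $Y$. The two copies are exchangeable.

Let $J=H\cap H'$. For $A\subseteq[n]$, let $T_A$ be the graph that joins all pairs in $A$ with the same $z$-label. Define

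$$\Delta=\max_A\big\{g^*-w|J|+r(J\cup T_A)\big\},$$

where $A$ ranges over the agreement sets of $z$ and $z'$. Taking $A=\emptyset$ shows that $\operatorname{def}_w(J)\le\Delta$ in $B$.

**Lemma 3.** *Let $K\theta>1$, $\tau\ge1$ and $M=\tau n(1+c)$. Then*

$$\mathbb P\big(\Delta>17M/\log K\big)\le5/\tau+2e^{-M}.$$

*Proof.* Write $\omega=(z,R,H)$, and let $U$ be the uniform law on $[K]^{n\times N}$. Set

$$L(\omega,y)=\frac{\mathbb P(y\mid\omega)}{U(y)},\qquad Z(y)=\frac{\mathbb P(y)}{U(y)}.$$

The posterior of $\omega'$ is $\mathbb P(\omega')L(\omega',Y)/Z(Y)$. Every edge set $F$ satisfies $U(F\subseteq G)\le K^{-|F|}$.

**The likelihood.** In input $j$, let $s_j$ clusters have at least one clean vote, and let $h_j$ have at least two. Given $\omega$, the $s_j-h_j$ lone clean votes are a uniform sequence of distinct labels from a set of size $K-h_j$. Their density relative to independent uniform labels is at most

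$$\prod_{k<s_j}(1-k/K)^{-1}\le\exp\Big(-K\int_0^{s_j/K}\log(1-t)\,dt\Big)\le e^{s_j^2/K}.$$

With $S=\sum_js_j^2/K$, it follows that $L(\omega,y)\le e^SK^{|H|}1\{H\subseteq G(y)\}$. Hence, for a fixed value of $\omega'$,

$$\mathbb E[L(\omega',Y)\mid\omega]=\mathbb E_U[L(\omega,\cdot)L(\omega',\cdot)]\le e^{S+S'}K^{|H\cap H'|}.\tag{5}$$

Here $s_j\sim\operatorname{Bin}(K,\varphi)$ with $1/K\le\varphi\le\min(1,a)$. Thus $\mathbb ES\le2NK\varphi^2\le2nc$. Also $\mathbb E|H|\le nc$.

**The prior.** Give every vertex its true label: $\sigma(i)=z_i$ and $\sigma(j,l)=\pi_j^{-1}(l)$. We use the inequality $k(k-1)\cdots(k-s+1)\ge(k/e)^s$, valid for $s\le k$. It shows that

$$\mathbb P(\sigma\text{ takes prescribed values on a vertex set }W)\le(e/K)^{|W|}.\tag{6}$$

Fix a possible set of clean edges $J_0$ and a graph $T$ on the objects. The event $J_0\subseteq H'$ forces $|J_0|$ votes to be clean. It also forces $\sigma'$ to be constant along $J_0$, which is an independent requirement. Apply (6) to all objects and the blocks covered by $J_0$, and sum over the labels of the components. This gives

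$$\mathbb P(J_0\subseteq H',\ z'\text{ is constant along }T)\le\theta^{|J_0|}e^{n+|J_0|}K^{-r(J_0\cup T)}.\tag{7}$$

**The normalizing constant.** Let $\mathcal F$ consist of the object–block edge sets with no block of degree one and at most $m$ objects in each component. We claim that

$$\sum_{F\in\mathcal F}\theta^{|F|}K^{-r(F)}\le2^ne^{9nc}.\tag{8}$$

Suppose that $F$ covers $h$ blocks and divides the objects into $t$ connected classes, counting isolated objects. Then $r(F)=n+h-t$.

Call $\zeta\in[K]^n$ *spread* if it uses each label at most $3m$ times. Label the $t$ classes one at a time. At each step, at least $K/2$ labels have been given to at most $2m$ objects. So at least $2^{-n}K^t$ spread labelings are constant on the classes.

Exchanging the sums over $F$ and $\zeta$ bounds the left side of (8) by

$$2^n\max_{\zeta\text{ spread}}\sum_F\theta^{|F|}K^{-h}.$$

In this sum, each block is either isolated or has at least two neighbors, all with the same $\zeta$-label. The sum factors over blocks and is at most

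$$\Big(1+\sum_{d\ge2}\frac{(3a)^d}{d!}\Big)^{NK}=(e^{3a}-3a)^{NK}\le e^{9nc}.$$

The last step uses $\log(e^t-t)\le\min(t,t^2)$ and $NKa=nb$. This proves (8).

The graph $D_w(H)$ belongs to $\mathcal F$ and is contained in $G(Y)$. Therefore

$$\begin{aligned}\mathbb P\big(Z(Y)<e^{-10M}K^{g^*}\big)&\le\sum_{F\in\mathcal F}\mathbb E_U\big[Z;\ F\subseteq G,\ Z<e^{-10M}K^{g_w(F)}\big]\\&\le e^{-10M}\sum_{F\in\mathcal F}\theta^{|F|}K^{-r(F)}\le e^{-M}.\end{aligned}\tag{9}$$

**Combining the bounds.** By Markov's inequality, $|H|,S,S'\le M$ except with probability at most $5/\tau$.

Fix $\omega$ with $|H|,S\le M$. There are at most $e^{2M}$ pairs $(J_0,A)$ with $J_0\subseteq H$ and $A\subseteq[n]$. For each pair, sum $\mathbb P(\omega')L(\omega',Y)$ over those $\omega'$ for which $S'\le M$, $H\cap H'=J_0$, and $A$ is an agreement set. By (5) and (7), this sum has conditional expectation at most

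$$e^{4M}K^{w|J_0|-r(J_0\cup T_A)}.$$

The pairs that witness $\Delta>17M/\log K$ thus contribute at most $e^{-11M}K^{g^*}$ in total. Dividing by the lower bound on $Z(Y)$ from (9) completes the proof. ∎

### C.3 A connectivity lemma

**Lemma 4.** *Assume (2), fix $\delta\in(0,1)$, and put $u=(1-\delta)w$. Let $J$ be any random subgraph of $\mathbb B$ with $\operatorname{def}_w(J)=o_P(m)$. Then one component of $J$ contains all but $o_P(m)$ of the objects covered by $D_u(\mathbb B)$.*

*Proof.* In this proof, isolated vertices count as components of $J$. Fix $\varepsilon,\gamma\in(0,1)$. Write $\mathbb B=\Gamma_0\cup\Gamma_1$, where the two graphs are independent, with edge probabilities $(1-\varepsilon)\theta$ and $\theta_1\ge\varepsilon\theta$. Put $v=(1-\delta/2)w$ and $F=D_v(\Gamma_0)$.

**Reduction to $F$.** Given $\mathbb B$, each of its edges is missing from $\Gamma_0$ with probability $\varepsilon$. By Lemma 1(d) and (4), the expected number of objects covered by $D_u(\mathbb B)$ but not by $F$ is at most $2\varepsilon wcm/\delta=O(\varepsilon m)$.

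Since $\varepsilon$ and $\gamma$ are arbitrary, it suffices to show that, with high probability, some component of $J$ contains all but $\gamma m$ of the objects of $F$.

By Lemma 1(b,c) and (4), we have $|F|=O_P(m/w)$ and $|F\setminus J|=o_P(m/w)$. Since $F$ maximizes $g_v$ in $\Gamma_0$,

$$r(F)-r(F\cap J)\le v|F\setminus J|=o_P(m).$$

Together with Lemma 2(b), this shows that

$$V(F)\text{ meets only }o_P(m)\text{ components of }J.\tag{10}$$

**Counting cuts.** Choose a deterministic $\eta\to0$ such that $|F\setminus J|\le\eta m/w$ with high probability. Let $\mathcal C$ be the family of two-colorings of $V(F)$ with at least $\gamma m/3$ objects of each color and at most $\eta m/w$ bichromatic edges of $F$.

This family depends only on $\Gamma_0$. A coloring is determined by its bichromatic edges and one color per component of $F$. Therefore

$$\log(1+|\mathcal C|)=o_P(m/w).\tag{11}$$

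Suppose that every component of $J$ misses more than $\gamma m$ objects of $F$. Grouping components greedily, largest first, gives a coloring that is constant on the components of $J$ and has at least $\gamma m/3$ objects of $F$ in each color. Outside an event of vanishing probability, its restriction to $V(F)$ lies in $\mathcal C$. We will find a set $X\subseteq\Gamma_1$ whose addition raises $g_w(J)$ by $\Omega_P(m)$, contradicting $\operatorname{def}_w(J)=o_P(m)$.

**Case 1: $a$ is bounded away from zero.** Then $bw=O(1)$. Since $F$ covers more than $\gamma m$ objects, Lemma 1(a) gives $|F|\ge\gamma m/w$.

The squared block degrees of $\Gamma_0$ sum to $O_P(Na^2)$. By the Cauchy–Schwarz inequality and $Na=mb$, the number $h$ of blocks covered by $F$ satisfies

$$ha=\Omega_P\Big(\frac{m}{w^2b}\Big)=\Omega_P(m/w).$$

Every coloring in $\mathcal C$ has at least $\gamma mh/6$ bichromatic object–block pairs. Given $\Gamma_0$, the number of these that appear in $\Gamma_1$ is binomial with mean at least $\varepsilon\gamma ha/6$. By the Chernoff bound and (11), all colorings in $\mathcal C$ simultaneously have $\Omega_P(m/w)$ such edges.

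Let $X$ be this set of edges for our coloring. It is disjoint from $J$. By (10),

$$g_w(J\cup X)-g_w(J)\ge w|X|-o_P(m)=\Omega_P(m).$$

**Case 2: $a\to0$.** If $c\to0$, the lemma follows from (4).

If $u\le1/2$, every block of $D_u(\mathbb B)$ has degree at least three. The expected number of edges at such blocks is at most $mba^2=mca$. By Lemma 1(a), $D_u(\mathbb B)$ then covers at most $wmca=o(m)$ objects in expectation, and the lemma again follows.

We may therefore assume that $c\asymp1$ and $u>1/2$, so that $2w-1\ge\delta$. With high probability, at least $N/2$ blocks are isolated in $\Gamma_0$. Fix a coloring in $\mathcal C$. Each of these blocks independently has $\Gamma_1$-neighbors of both colors with probability at least $(\varepsilon\gamma a/6)^2$. Since $Na^2=mc$, the Chernoff bound and (11) give $\Omega_P(m)$ such blocks for all colorings simultaneously.

Let $X$ contain one edge to each color from each such block. At least one of the two edges is outside $J$. If exactly one is, then the block already lies in a component counted in (10), and it contributes $w$ to the gain. If both are, it contributes at least $2w-1$. The total gain is at least $\delta\,\Omega_P(m)-o_P(m)$, as required. ∎

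### C.4 Detailed proof of Theorem 1

Since $\log(1/\theta)=(1-w)\log K$, Lemmas 2(a) and 3 give

$$\Delta=o_P\big((1-w)n\big).\tag{12}$$

**Upper bound.** Let $u=\min\{1,(1+\delta)w\}$ and $F=D_u(B)$. Let $A$ be an agreement set of $z$ and $z'$ that is disjoint from $V(F)$. Put $\rho=r(J\cup T_A\cup F)-r(F)$.

Disjointness gives $\rho\ge r(T_A)\ge|A|-K$. The inequality $g_u(J\cup F)\le g_u(F)$ gives $u|J\setminus F|\le\rho$. Submodularity gives $r(J\cup T_A)\ge r(J\cap F)+\rho$. Hence

$$w|J|-r(J\cup T_A)\le g_w(J\cap F)+w|J\setminus F|-\rho\le g^*-(1-w/u)\rho.$$

We have $1-w/u\ge\delta(1-w)/2$. By (12), all such sets $A$ satisfy

$$|A|\le K+\frac{2\Delta}{\delta(1-w)}=o_P(n).\tag{13}$$

Now let $\widehat z(Y)$ be a Bayes estimator. Choose a largest agreement set of $\widehat z$ and $z$ by a fixed rule, and remove $V(F)$ from it to obtain $W$. Define $W'$ in the same way from the primed copy. Given $Y$, the two sets are independent and identically distributed, so

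$$\mathbb E|W\cap W'|=\sum_i\mathbb E\big[\mathbb P(i\in W\mid Y)^2\big]\ge(\mathbb E|W|)^2/n.\tag{14}$$

The set $W\cap W'$ is an agreement set of $z$ and $z'$ that avoids $V(F)$. By (13) and (14), $\mathbb E|W|=o(n)$. Thus $\operatorname{Acc}^*\le\kappa(u)+o(1)$.

**Lower bound.** Put $u=(1-\delta)w$ and $v=(1-\delta/2)w$. By (12), $\operatorname{def}_w(J)=o_P(n)$. Lemma 1(c) gives $v|D_v(B)\setminus J|=o_P(n)$. By Lemma 1(d), $D_v(J)$ then covers at least $(\kappa(u)-o(1))n$ objects in expectation.

For a uniformly random $k$, the graph $J\cap B_k$ has deficit $o_P(m)$ in $B_k$. Apply Lemma 4 with $\delta/2$ in place of $\delta$. The loss in each cluster is at most $m$, so it is also $o(m)$ in expectation. We can therefore choose one *main* component of $J$ in each $z$-cluster so that these components contain all but $o_P(n)$ of the objects of $D_v(B)$. By exchangeability, the same holds for $z'$ and $D_v(B')$.

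Lemma 1(b) gives $D_v(J)\subseteq D_v(B)\cap D_v(B')$. So all but $o_P(n)$ of the objects of $D_v(J)$ lie in components that are main for both copies. Two such objects have the same $z$-label exactly when they lie in the same component, and the same is true for $z'$. They form an agreement set, so

$$\mathbb E[1-\operatorname{Mis}(z',z)]\ge\kappa(u)-o(1).\qquad∎$$

### C.5 Proof of Theorem 2

**Lemma 5.** *Suppose that $c$ has a finite limit and $a$ has a limit in $[0,\infty]$. Then $\kappa(1)\le\Psi+o(1)$. For every $\gamma>0$, there is a $\delta>0$ such that $\kappa(u)\ge\Psi-\gamma-o(1)$ whenever $1-\delta\le u\le1$.*

*Proof.* If $c\to0$, use (4) and $x\le c$. Otherwise, note that $\theta\to0$ and that $x$ has a limit $x_0$. There are three cases.

1. The limits of $a$ and $b$ are positive and finite, and $x_0$ is given by (3).
2. We have $a\to0$ and $ab\to c_0$, and $x_0$ is the largest root of $x=c_0(1-e^{-x})$.
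3. We have $a\to\infty$ and $x_0=\lim b$.

By concavity of the fixed-point equations, $x_0$ is continuous in the limiting parameters.

**Upper bound.** In case 3, an object on a cycle has degree at least two, and its degree converges to $\operatorname{Poi}(x_0)$.

In cases 1 and 2, delete the blocks of degree one. Each fixed-radius neighborhood of an object then converges to that of a Galton–Watson tree. The equations above are its survival equations, and its root has $\operatorname{Poi}(x_0)$ infinite branches. If an object lies on a cycle and its neighborhood is a tree, then two branches reach the boundary. Letting the radius grow gives $\kappa(1)\le\mathbb P(\operatorname{Poi}(x_0)\ge2)+o(1)=\Psi+o(1)$.

**A large component.** We claim that some component of $\mathbb B$ contains at least $(x_0-o_P(1))/\theta$ blocks.

In case 1, the fraction of blocks in the giant component converges to the survival probability of the two-type branching process started at a block [4]. That probability is $x_0/\lim b$.

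In case 2, the blocks of degree two give $(c_0/2+o_P(1))m$ uniform random edges between objects. By [20], these produce a component with $(1-e^{-x_0}+o_P(1))m$ objects. The $(1+o_P(1))Na$ blocks of degree one attach uniformly, and $Na=(c_0+o(1))/\theta$.

In case 3, the objects of degree two give $\Omega_P(m)$ uniform random edges between blocks. Since $m/N\to\infty$, one component contains $(1-o_P(1))N$ blocks.

**Lower bound.** Set aside a fixed set $Q$ of $\lceil\varepsilon m\rceil$ objects, and apply the claim to the rest of the graph. For small $\varepsilon$, each object in $Q$ has two edges into the large component with probability at least $\Psi-\gamma/2-o(1)$.

Suppose that $t$ of these objects are not covered by $F=D_u(\mathbb B)$. The function $g_1$ is the dimension of the cycle space, so it is monotone. Deleting the $t$ objects from $\mathbb B$ lowers $g_1$ by at least $t$. Hence

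$$t\le\operatorname{def}_1(F)\le(1-u)|D_1(\mathbb B)|,$$

where the second inequality follows from $g_1(F)\ge g_u(F)\ge g_u(D_1(\mathbb B))$. Taking expectations and using (4) gives

$$\kappa(u)\ge\Psi-\gamma/2-(1-u)c/\varepsilon-o(1).$$

It remains to choose $\delta$ small. ∎

If $\theta=K^{-o(1)}$, then $w\to1$. For bounded $c$, Theorem 1 and Lemma 5 give $\operatorname{Acc}^*=\Psi+o(1)$.

Suppose now that $c\to\infty$. The right side of the fixed-point equation in (3) is at least $(1-e^{-1})c(1-e^{-x})$. So $\Psi\to1$ as $c\to\infty$, uniformly in $a$.

We can lower $\theta$ by adding noise, and lower $N$ by discarding inputs. First replace $\theta$ by $\min\{\theta,1/\log\min(K,m,N)\}$. This preserves $c\to\infty$ and $\theta=K^{-o(1)}$, and ensures that $\theta\to0$. Then discard inputs until $c$ tends to an arbitrarily large constant. The number of remaining inputs still diverges, so the bounded case gives $\operatorname{Acc}^*\to1$.

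Part (a) follows because $x\le c$. Necessity in (b) follows from $x\le b$ and $x\le ab(1-e^{-x})$. For sufficiency, $x$ is nondecreasing in $a$, and is nondecreasing in $b$ when $ab$ is held fixed. So $b\ge\varepsilon$ and $ab\ge1+\varepsilon$ imply $x\ge x((1+\varepsilon)/\varepsilon,\varepsilon)>0$. ∎

### C.6 Proof of Theorem 3

For a vertex set $S$ of $\mathbb B$, let $e(S)$ count its internal edges, and put $f_u(S)=u\,e(S)-|S|$. These internal edges have $g_u$-value at least $f_u(S)$. By Lemma 2(b), under (2) and for $u\le\min(1,2w)$,

$$f_u\big(V(D_u(\mathbb B))\big)\ge\max_Sf_u(S)-o_P(m).\tag{15}$$

Let $\lambda$ denote the balanced loads. We use two standard facts [13; 11, Section 2.1]:

- $e(S)\le\sum_{v\in S}\lambda(v)$, with equality when $S$ is an upper level set of $\lambda$.
- Adding edges does not decrease any load.

**Convergence of the load.** Local continuity of load distributions is due to [2]. We need it for the objects alone, so we give a short argument using gradient descent, as in [14].

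By monotonicity, deleting $k$ edges changes $\lambda$ by $k$ in $\ell_1$. Deleting all edges at vertices of degree above $d$ thus has an expected effect per object that vanishes as $d\to\infty$.

On the remaining graph, run $T$ steps of projected gradient descent on the edge splits, starting from equal splits. The objective has an $O(d)$-Lipschitz gradient, so its error is $O(d|\mathbb B|/T)$ [19]. The optimal load vector is the minimum-norm point of a convex set, so this error also bounds the squared distance to it.

The computed load of a vertex depends only on a neighborhood of bounded radius, and neighborhoods of an object converge in law. Letting $T\to\infty$ and then $d\to\infty$ proves convergence to some $\Lambda$.

**Identification of $\kappa$.** The first fact gives $\max_Sf_u(S)=\sum_v(u\lambda(v)-1)_+$. With (15), it also gives

$$\sum_{v\in V(D_u(\mathbb B))\,\triangle\,\{\lambda>1/u\}}|u\lambda(v)-1|=o_P(m).$$

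Thus $\kappa(u)\to\mathbb P(\Lambda>1/u_0)$ whenever $u\to u_0$ and $1/u_0$ is not an atom of $\Lambda$. Apply Theorem 1, and let $\delta\downarrow0$ through values that avoid the atoms. ∎

### C.7 Proof of Theorem 4

#### C.7.1 The case $K\theta\to\infty$

Here $w\to0$ and $C\sim\theta\log(K\theta)$. Hence $aw\to\alpha$, $bw\to\beta$ and $N/m\to\beta/\alpha$, and (2) holds.

Suppose that $S$ contains fractions $s$ of the objects and $t$ of the blocks of $\mathbb B$. Since $b\to\infty$, a Chernoff bound over the $2^{m+N}$ sets gives $e(S)=mbst+o_P(mb)$ uniformly. For $u=(1\pm\delta)w$,

$$f_u(S)=m\beta\big[(1\pm\delta)st-s/\beta-t/\alpha\big]+o_P(m).$$

If $1/\alpha+1/\beta<1\pm\delta$, the bracket has the unique maximizer $(1,1)$ on $[0,1]^2$. Under the reverse strict inequality, its unique maximizer is $(0,0)$. By (15), $\kappa(u)$ tends to one or zero, respectively. Now apply Theorem 1 with small $\delta$.

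#### C.7.2 The case $K\theta=O(1)$

Put $\nu=n+NK$ and $E=nNC$. Then $\nu\asymp n$, $E\asymp n\log K$, and

$$E-\nu\log K=\big(1-1/\alpha-1/\beta+o(1)\big)E.$$

Condition on the true vertex labels $\sigma$. A candidate $\sigma'$, equivalently $(z',\pi')$, has likelihood ratio

$$L(\sigma',Y)=\prod_{i,j}\big(1-\theta+K\theta\,1\{Y_{ij}=\pi'_j(z'_i)\}\big)$$

relative to $U$. Let $\xi_{ij}$ be the logarithm of the $(i,j)$ factor at $\sigma'=\sigma$. These variables are independent and uniformly bounded. They have mean $C\asymp K\theta^2$ and variance $O(C)$.

Let $\mathcal O=\{(i,j):\pi'_j(z'_i)=\pi_j(z_i)\}$ and $\rho=|\mathcal O|/(nN)$. Call the level sets of $(\sigma,\sigma')$ *cells*. The elements of $\mathcal O$ correspond to the object–block pairs that lie in a common cell.

A cell is *large* if it has at least $\delta m$ objects and at least $\delta N$ blocks. The other cells contribute at most $2\delta nN$ pairs. Each true cluster contains at most $1/\delta$ large cells, so there are at most $(1+1/\delta)^\nu$ possible collections of large cells.

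**A uniform likelihood bound.** Fix $\varepsilon>0$. By Bernstein's inequality and $E\gg\nu$, with high probability the sum of $\xi_{ij}-C$ over the large cells is at most $\varepsilon E$ for every candidate.

The sum over the other cells has variance $O(\delta E)$. For small enough $\delta$, Bennett's inequality bounds its probability of exceeding $\varepsilon E$ by $K^{-2\nu}$. There are at most $K^\nu$ candidates. Since $\varepsilon$ is arbitrary, there is an event $\mathcal G$ of high probability on which

$$\sum_{\mathcal O}\xi_{ij}\le\rho E+o(E)\quad\text{for all }\sigma'.$$

The likelihood factors outside $\mathcal O$ are independent of this sum, and each has mean $1-\theta^2$. Therefore

$$\mathbb E[L(\sigma',Y);\mathcal G]\le e^{\rho E+o(E)}.\tag{16}$$

**Prior bounds.** If $\rho\ge t$, the large cells contain at least $(t-2\delta)n$ objects and $(t-2\delta)NK$ blocks. By (6), the prior probability of this event is at most $(1+1/\delta)^\nu e^\nu K^{K/\delta-(t-2\delta)\nu}$. Similarly, an agreement set of size $\gamma n$ exists with prior probability at most $(2e)^nK^{K-\gamma n}$. Letting $\delta\to0$ slowly, we obtain

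$$\mathbb P_{\rm prior}(\rho\ge t)\le K^{-t\nu+o(n)},\qquad\mathbb P_{\rm prior}\big(1-\operatorname{Mis}(z',z)\ge\gamma\big)\le K^{-\gamma n+o(n)}.\tag{17}$$

**The posterior.** We have $\mathbb P(Z(Y)<e^{-n})\le e^{-n}$ and $Z(Y)\ge K^{-\nu}L(\sigma,Y)$. Hence

$$\log Z(Y)\ge\max\{0,E-\nu\log K\}-o_P(E).$$

Slice the range of $\rho$ into short intervals, and use (16), (17) and Markov's inequality. The candidates with $\rho\in[t_1,t_2]$ have total unnormalized posterior weight at most

$$\exp\Big(\max_{t\in[t_1,t_2]}t(E-\nu\log K)+o_P(E)\Big).$$

So a posterior draw satisfies $\rho\to1$ in probability if $1/\alpha+1/\beta<1$, and $\rho\to0$ if $1/\alpha+1/\beta>1$.

In the first case, note that $\rho$ is at most the average, over the true clusters, of the largest fraction of a cluster that shares one $z'$-label. Since $z'$ is balanced, two clusters cannot have the same strict majority label. Thus $\operatorname{Mis}(z',z)\to0$.

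In the second case, the candidates with $\rho\le t$ and accuracy at least $\gamma$ have weight at most $\exp(tE-\gamma n\log K+o_P(E))$. For small $t$ this is negligible compared with $Z(Y)$, so $\operatorname{Mis}(z',z)\to1$. Apply (14), taking $W$ to be a largest agreement set of the Bayes estimator and $z$. This gives $\operatorname{Acc}^*\to0$. ∎

### C.8 Proof of Theorem 5

**Short cycles rarely join different clusters.** Call an object–block pair *crossing* if its endpoints have different true labels. Any $k$ given crossing pairs are all edges of $G(Y)$ with probability at most $K^{-k}$.

A cycle of length $\ell$ with $k\ge1$ crossing edges consists of $k$ arcs, each inside one cluster. Once the positions of the crossings are fixed, there are at most $K^k(m+N)^\ell$ such cycles. The expected number of crossing cycles of length at most $\ell_0$ is therefore at most

$$\sum_{\ell\le\ell_0}(2m+2N)^\ell\le2\sqrt K.$$

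These cycles touch at most $2\ell_0\sqrt K=o(K)$ clusters in expectation. No kept edge leaves an untouched cluster.

**Short cycles connect the recoverable objects.** Let $J_k$ be the union of the cycles of $B_k$ of length at most $\ell_0$. All its edges are kept.

Suppose first that $c$ is bounded. By (4), $D_1(B_k)$ has $O_P(m)$ edges. Repeatedly delete from it one edge of a cycle of length at most $\ell_0$, until no such cycle remains. Each deletion lowers $g_1$ by one. The cycles used lie in $J_k$. They are linearly independent, since each has an edge that is absent from all later ones. So $\operatorname{def}_1(J_k)$ is at most the value $t$ of $g_1$ on the remaining graph.

By [5], a graph with $h\ge4$ vertices and $h+s$ edges, $s\ge2$, has a cycle of length $O((h+s)\log s/s)$. Apply this after gluing the remaining components at a vertex, so that $s=t-1$. The remaining graph has girth above $\ell_0$, and our assumption gives $\ell_0/\log m\to\infty$. Thus

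$$t=O_P(1+m\log m/\ell_0)=o_P(m).$$

Since $w\to1$,

$$\operatorname{def}_w(J_k)\le\operatorname{def}_1(J_k)+(1-w)|J_k|=o_P(m).$$

By Lemmas 4 and 5, some component of $J_k$ contains at least $(\Psi-o(1))m$ objects in expectation. If $c\to\infty$, the same conclusion follows by lowering $\theta$ and $N$ as in Appendix C.5, because $J_k$ is monotone in $B_k$.

**Selecting the components.** In each untouched cluster, call the kept component with the most objects *main*. Let $M_1$ count the objects in main components, and let $M_2$ count all objects covered by kept edges. We have shown that $\mathbb EM_1\ge(\Psi-o(1))n$.

Inside a true cluster, $G(Y)$ is a random bipartite graph with edge probability $\theta+q=(1+o(1))\theta$. In an untouched cluster, every kept edge lies on a cycle of this graph. Lemma 5 therefore gives $\mathbb EM_2\le(\Psi+o(1))n$ for bounded $c$. The same bound is trivial when $c\to\infty$.

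There are at most $K$ main components, so the selected components contain at least $M_1$ objects. At most $M_2-M_1$ of these objects lie outside main components. The rest form an agreement set of the output and $z$. The expected accuracy is therefore at least

$$\mathbb E[2M_1-M_2]/n\ge\Psi-o(1),$$

and Theorem 2 completes the proof. ∎
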